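# Age of Changed Information: How Much Can a Genie Gain over Destination-Driven Updating?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Age of Changed Information (AoCI) lets a destination schedule status updates without continuous sensing of the source. We determine how much this restriction can cost. We consider a finite irreducible Markov source, a memoryless erasure channel, and the long-run average of the untruncated AoCI plus an update cost. The benchmark is a genie that knows the whole source trajectory, including its future, but learns the channel only causally. Under the uniform stationary distribution assumed by Wang et al., no genie gains more than a factor $e$ over a policy that ignores the source and transmits with a fixed probability. Conversely, some such sources let the genie gain a factor arbitrarily close to $2$ over every destination-driven policy. When the stationary probabilities differ by a factor of at most $\kappa$, the worst-case gain is $\sqrt{\kappa/2}+o(1)$ as $\kappa\to\infty$. For every fixed $\kappa$, it is exactly $(1+\kappa)/\sqrt{2\kappa}$ in the limit of expensive updates and exactly $2$ in the limit of cheap updates. None of the bounds involves the number of states or the mixing time.

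**Index Terms:** Information freshness, age of changed information, genie-aided bounds, Markov sources.

## I. Introduction

Many sensors in the Internet of Things sleep until a destination asks for a reading. The destination must then balance freshness against energy using only the packets it has received. The Age of Information (AoI) [3] can be computed from these packets, but it ignores their content. The Age of Incorrect Information (AoII) [4] accounts for content, but its value depends on the unobserved source.

Wang et al. [1], extending [2], proposed the AoCI, which is the time since the received content last changed. For sources with a uniform stationary distribution, they formulated a Markov decision process (MDP) and gave a conditional structure theorem for its optimal policy. For equiprobable transitions they found the optimal threshold in closed form. They also compared their policy by simulation with one genie-aided rule. This leaves open how far the cost could be lowered by *any* use of additional knowledge about the source.

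The closest work on related questions is the following.

- Talli et al. [5] proved that sensor-driven communication is at least as good as destination-driven communication in remote control of a Markov process. Their objective is a control reward, not an age.
- Cosandal et al. [6] analyzed the AoII under both architectures. Zanni et al. [7] bounded the gap between a simple destination-driven policy and the best destination-driven policy for the AoII.
- Champati et al. [8] studied sampling frequency against the delay in detecting transitions, with a clairvoyant sampler as a reference. Their penalty concerns source transitions, whereas the AoCI concerns changes in the received content.
- Saurav and Vaze [9] bounded the competitive ratio of fixed-probability transmission for the AoI plus a transmission cost. We borrow this form of policy and their accounting by cycles. In their model every delivery lowers the age. Under the AoCI, a delivery fails to do so whenever the source is again in its previously reported state.

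To our knowledge, no bound on the genie's gain over all such sources and update costs was known for the AoCI. Let $\kappa$ bound the ratio of the largest to the smallest stationary probability. For the untruncated AoCI and a genie without advance channel knowledge, our contributions are as follows.

- We prove a lower bound on the cost of every genie-aided policy. For $\kappa=1$, a fixed-probability policy comes within a factor $e$ of it, for every channel and update cost. No factor below $2$ is possible for any destination-driven policy. The exact constant in $[2,e]$ remains open.
- We design a policy that needs at most $(1+\kappa)^2/(2\kappa)+\varepsilon$ deliveries per detected change on average. It gives the exact worst-case gain for expensive updates, which is $\sqrt2$ when $\kappa=1$. A variant shows that the worst case over all costs and channels is $\sqrt{\kappa/2}+o(1)$ as $\kappa\to\infty$.
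- We show that a uniform stationary distribution does not by itself justify the MDP of [1]. For a symmetric three-state source with state-dependent return probabilities, the policy obtained from the averaged return probability loses a factor of order $\sqrt c$, where $c$ is the weighted update cost.

Section II gives the model. Section III contains the lower bound and the policies, and Section IV the examples. Section V combines them, and Section VI concludes.

## II. System Overview

### A. System Model

The source $(X_t)_{t\ge0}$ is a stationary irreducible Markov chain on $M\ge2$ states, with transition matrix $P$ and stationary distribution $\mu$. It may be periodic or nonreversible. We put

$$\phi_x=\frac{\mu_x}{\min_y\mu_y},\qquad q_x=1-P_{xx},\qquad u_x=\frac{1-q_x}{q_x}.$$

The source is *$\kappa$-balanced* if $\phi_x\le\kappa$ for all $x$. The assumption in [1] is $\kappa=1$.

In slot $t\ge1$ the sensor transmits $X_t$ if $a_t=1$ and idles if $a_t=0$. The channel variables $h_t$ are i.i.d. Bernoulli with mean $p\in(0,1]$ and are independent of the source. A *delivery* occurs when $a_th_t=1$. Each transmission costs $c>0$. In the notation of [1], $p=p_s$ and $c=\omega C_u$. We write

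$$b=\sqrt{2c/p},$$

so that the mean cost of one delivery is $b^2/2$.

### B. Freshness Metric

Let $Y_t$ be the latest content delivered by the end of slot $t$, with $Y_0=X_0$. Slot $t\ge1$ is a *reset* if $Y_t\ne Y_{t-1}$, and slot $0$ also counts as a reset. The AoCI $\Delta_t$ is $t$ minus the last reset time strictly before $t$. As in the closed-form analysis of [1], we impose no upper limit on it.

### C. Problem Formulation

The total average cost of a policy $\pi$ is

$$J(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E[\Delta_t+ca_t].$$

We compare two classes of policies, both of which may use independent randomness.

- A *destination-driven* policy chooses $a_t$ from past actions and deliveries, including their contents. This class contains every policy optimized over in [1]. Its infimal cost is $J_D$.
- A *genie-aided* policy chooses $a_t$ from the entire sequence $(X_s)_{s\ge0}$ and from $h_1,\dots,h_{t-1}$. Its infimal cost is $J_G$.

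Clearly $J_G\le J_D$. We study

$$\Gamma(\kappa)=\sup J_D/J_G,$$

where the supremum is over all $M$, all $\kappa$-balanced sources, and all $p$ and $c$.

## III. Lower Bound and Update Policy Design

### A. A Lower Bound for Genie-Aided Policies

The zero-wait policy transmits in every slot. The contents it delivers form a Markov chain with matrix

$$K=\sum_{t\ge1}p(1-p)^{t-1}P^t$$

and stationary distribution $\mu$. Put $s_x=1-K_{xx}>0$.

A *run* is an interval from one zero-wait reset up to, but excluding, the next. Let $L_x$ be the length of a run with content $x$. It has an exponential tail, and Wald's identity gives $m_x:=\mathbb EL_x=1/(ps_x)$. Such runs begin at rate $p\mu_xs_x=\mu_x/m_x$. By the Markov renewal reward theorem, the average AoCI of the zero-wait policy is

$$A=\frac12+\bar A,\qquad \bar A=\sum_x\frac{\mu_x}{m_x}\,\frac{\mathbb EL_x^2}{2}\ \ge\ \frac12\sum_x\mu_xm_x. \tag{1}$$

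A *sojourn* is a maximal interval on which the source is constant.

**Lemma 1.** *Every policy has at most one reset in each run, and that reset carries the content of the run. The same holds for sojourns.*

*Proof:* All deliveries within such an interval carry the same content. ∎

**Theorem 1.** *For every source,*

$$J_G\ \ge\ \frac12+b+\sum_x\frac{\mu_x}{m_x}\,\mathbb E\Big(\frac{L_x}2-b\Big)_+^2\ \ge\ \frac12+b+\frac{(\bar A-b)_+^2}{2\bar A}, \tag{2}$$

*and*

$$J_G\ \ge\ b+\frac12\sum_x\mu_xu_xe^{-2b/u_x}, \tag{3}$$

*where a term with $u_x=0$ is zero. In particular, $J_G\ge A/2$ and $J_G\ge\frac12\sum_x\mu_xu_x$.*

*Proof:* See Appendix A. ∎

### B. A Fixed-Probability Policy

A genie can catch short excursions of the source that the destination would miss. Stationarity limits how quickly such excursions can return.

**Lemma 2.** *Let $Q$ be a stochastic matrix with $\mu Q=\mu$, and let $s=1-Q_{xx}$. For every probability vector $v$,*

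$$(vQ)_x\le(1-s)v_x+s\sum_{y\ne x}v_y\frac{\mu_x}{\mu_y}.$$

*Proof:* Stationarity gives $\sum_{y\neq x}\mu_yQ_{yx}=\mu_xs$. Hence $Q_{yx}\le s\mu_x/\mu_y$ for each $y\ne x$. ∎

**Lemma 3.** *Let the source be $\kappa$-balanced. Suppose deliveries occur with probability $1/\tau$ per slot, independently across slots and of the source. Then the average AoCI is at most*

$$(1+\kappa)\tau+\sum_x\mu_x\Big(u_x-\frac{\tau u_x}{u_x+(1+\kappa)\tau}\Big).$$

*Proof:* See Appendix B. ∎

Let $\pi_R$ transmit independently in each slot with probability

$$\nu=\min\Big\{1,\sqrt{\frac{1+\kappa}{cp}}\Big\}.$$

This policy uses no feedback, and it knows nothing about the source except $\kappa$.

**Theorem 2.** *For every $\kappa$-balanced source and all $p$ and $c$,*

$$J(\pi_R)\le2J_G+b\sqrt{2+2\kappa}\le\big(2+\sqrt{2+2\kappa}\big)J_G. \tag{4}$$

*If $\kappa=1$, then also $J(\pi_R)\le eJ_G$.*

*Proof:* See Appendix C. ∎

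### C. The Wait-and-Skip Policy

To obtain sharp constants, we let the destination use $P$ and the received content. It first waits after each reset, as in [1] and [10]. It then spaces its requests so that few deliveries repeat the old content.

A *$j$-skip* consists of two steps. First, idle for a sum of $j-1$ independent geometric times on $\{1,2,\dots\}$, each with mean $1/p$. Then transmit until a delivery occurs. The total duration is a sum of $j$ such times and is independent of the source. If the source has law $v$ when the skip starts, the delivered content therefore has law $vK^j$.

Fix positive weights $g(x,y)$ for $x\ne y$. We call $j\ge1$ *admissible* for $(x,v)$ if

$$\sum_{y\ne x}(vK^j)_y\,g(x,y)\ge1. \tag{5}$$

One may view $g(x,y)$ as a budget of deliveries earned by detecting a change from $x$ to $y$. Condition (5) says that the skip earns its own delivery on average. Let $e_x$ be the unit mass at $x$.

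**Algorithm 1 (wait-and-skip, with parameter $\theta\ge0$).** After each reset with content $x$:

1. Idle for $W=\lfloor\theta\rfloor$ slots.
2. Make one $j_0$-skip, where $j_0$ is the least integer admissible for $(x,e_xP^W)$.
3. While no new reset has occurred, make $j_1$-skips, where $j_1$ is the least integer admissible for $(x,e_x)$.

We say that $g$ has *parameters $(\sigma,\Lambda)$* if two conditions hold.

- **(W1)** There is a function $H$ with $g(x,y)\le\sigma+H(x)-H(y)$ for all $x\ne y$.
- **(W2)** For every $x$ and $W$, the integers $j_0,j_1$ exist and satisfy $j_0\le\Lambda/s_x$ and $j_1/r\le\Lambda/s_x$, where $r=1-(K^{j_1})_{xx}$.

The terms in $H$ telescope along successive resets. Thus (W1) limits the average number of deliveries per reset to $\sigma$, while (W2) limits the time spent on them.

**Lemma 4.** *If $g$ has parameters $(\sigma,\Lambda)$, the cost of Algorithm 1 is at most*

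$$\frac12+\theta+\sum_x\frac{\mu_x}{m_x}\Big(9\Lambda^2m_x^2-\frac{\theta^2-\sigma b^2}{2}\Big)_+. \tag{6}$$

*Proof:* See Appendix D. ∎

Define

$$\rho_\kappa=\frac{1+\kappa}{\sqrt{2\kappa}},\qquad \Lambda_\kappa=12+6\ln(\kappa+2).$$

**Lemma 5.** *Let the source be $\kappa$-balanced.*

*(a) For $\varepsilon>0$, the weights $g(x,y)=1+\varepsilon+\mu_x/\mu_y$ have parameters $\big(\rho_\kappa^2+\varepsilon,\ 2(1+\kappa+\varepsilon)^2/\varepsilon\big)$.*

*(b) The weights $g(x,y)=2+\frac12(\mu_x/\mu_y+\phi_x)$ have parameters $\big((\kappa+5)/2,\ \Lambda_\kappa\big)$.*

*Proof:* See Appendix E. ∎

Part (b) allows at most $3/2$ deliveries per reset beyond $\rho_\kappa^2$. In exchange, its time factor is only logarithmic in $\kappa$.

**Theorem 3.** *For every $\kappa$-balanced source, all $p$ and $c$, and every $\varepsilon>0$,*

$$\frac{J_D}{J_G}\le\sqrt{\rho_\kappa^2+\varepsilon}+\frac{72(1+\kappa+\varepsilon)^4}{\varepsilon^2}\cdot\frac Ab. \tag{7}$$

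*Moreover,*

$$\frac{J_D}{J_G}\le\max\Big\{\sqrt{\tfrac{\kappa+5}2+144\Lambda_\kappa^2},\ 72\Lambda_\kappa^2\Big\}. \tag{8}$$

*Proof:* See Appendix F. ∎

## IV. Special Case Study

Two families of sources show the two ways in which a genie gains.

### A. Case 1: An Independent Binary Source

Let the $X_t$ be independent with law $\mu=\big(\frac\kappa{1+\kappa},\frac1{1+\kappa}\big)$. For $\kappa=1$ this is Case 1 of [1] with $M=2$. The genie gains by never delivering repeated content.

**Theorem 4.** *For this source and all $p$ and $c$,*

$$J_D\ge\frac12+\rho_\kappa b,\qquad J_G\le\frac12+b+\frac{(1+\kappa)^2}{p^2b}.$$

*The policy giving the second bound does not use future source states.*

*Proof:* See Appendix G. ∎

### B. Case 2: One Slow State

For $n\ge2$ and $0<q<1$, take the states $0,1,\dots,n$ and set

$$P_{00}=1-q,\qquad P_{0i}=P_{i0}=\frac qn,\qquad P_{ij}=\frac{1-q/n}n\quad(1\le i,j\le n). \tag{9}$$

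The matrix is symmetric, so $\kappa=1$. Here the genie gains by reporting each long sojourn at its midpoint.

**Theorem 5.** *Fix $n$, $p$ and $c$. For the source (9), as $q\to0$,*

$$J_D\ge\frac n{(n+1)^2q},\qquad J_G\le\frac1{2(n+1)q}+O(1).$$

*Hence $\liminf_{q\to0}J_D/J_G\ge2n/(n+1)$.*

*Proof:* See Appendix H. ∎

The same source tests the MDP of [1]. Its state is the pair $(\Delta,\delta)$ of AoCI and AoI, truncated at $\hat\Delta$ and $\hat\delta$. In that MDP a delivery repeats the old content with probability $p_r(\delta)$. This description is exact when $(P^\delta)_{xx}$ does not depend on $x$, as in both examples of [1]. For other sources with a uniform stationary distribution, the natural reading is $p_r(\delta)=\Pr(X_\delta=X_0)$.

**Theorem 6.** *There are absolute constants $C,C'>0$ such that the following holds for all sufficiently large $c$. Take (9) with $n=2$ and $q=c^{-1/2}$, and let $p=1$ and $\hat\Delta>C\sqrt c$. Let $\pi$ attain the minimum in the Bellman equation of [1] with $p_r(\delta)=\Pr(X_\delta=X_0)$. On the actual source, the average update cost of $\pi$ is at least $C'c$, whereas $J(\pi_R)=O(\sqrt c)$.*

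*Proof:* See Appendix I. ∎

## V. The Worst-Case Gain

The quantities $b$ and $A$ are the time scales set by the update cost and by the source and channel, respectively. We call updates *expensive* when $A/b$ is small and *cheap* when $b/A$ is small.

**Theorem 7.** *For $\kappa\ge1$, with suprema taken over $\kappa$-balanced sources and all $p$ and $c$:*

*(i) $2\le\Gamma(1)\le e$, and $\max\{2,\rho_\kappa\}\le\Gamma(\kappa)\le2+\sqrt{2+2\kappa}$.*

*(ii) The two limiting regimes have the exact values*

$$\lim_{\eta\downarrow0}\ \sup_{A\le\eta b}\frac{J_D}{J_G}=\frac{1+\kappa}{\sqrt{2\kappa}},\qquad \lim_{\eta\downarrow0}\ \sup_{b\le\eta A}\frac{J_D}{J_G}=2.$$

*(iii) As $\kappa\to\infty$,*

$$\Gamma(\kappa)=\sqrt{\kappa/2}+O\big(\kappa^{-1/2}\ln^2\kappa\big).$$

*Proof:* In Theorem 4 let $c\to\infty$. Then $A/b\to0$, and the lower limit of the ratio is at least $\rho_\kappa\ge\sqrt{\kappa/2}$. In Theorem 5 let $q\to0$ and then $n\to\infty$. Here $b/A\to0$ for each $n$, because $A+c\ge J_D\to\infty$. This proves all the lower bounds.

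The upper bounds in (i) are Theorem 2. For the first limit in (ii), use (7), letting $\eta\to0$ and then $\varepsilon\to0$. For the second, use (4) and $J_G\ge A/2$. Finally, the first term in (8) is the larger one for large $\kappa$, and it equals $\sqrt{\kappa/2}+O(\kappa^{-1/2}\ln^2\kappa)$. ∎

The constants in (8) are not optimized, and (i) is the better bound for moderate $\kappa$. By Theorem 4, part (iii) and the first limit in (ii) are unchanged if the genie is replaced by a sensor that observes the source causally.

## VI. Conclusion

For the untruncated AoCI of a finite irreducible Markov source, the balance of the stationary distribution bounds the value of knowing the source. In the uniform setting of [1], that knowledge cannot lower the optimal cost by more than a factor $e$, and the sharp limiting factors are $\sqrt2$ for expensive updates and $2$ for cheap updates. Without a balance assumption the gain is unbounded, growing as $\sqrt{\kappa/2}$. We have not determined whether $\Gamma(1)=2$.

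## Appendix

### A. Proof of Theorem 1

Fix a genie-aided policy and a horizon $T$. Let $0=t_0<\dots<t_k<T$ be the resets before $T$. Put $t_{k+1}=T$ and $\ell_i=t_{i+1}-t_i$. Then $\sum_{t=1}^T\Delta_t=\sum_i\ell_i(\ell_i+1)/2$, and completing the square gives

$$\sum_{t=1}^T\Delta_t+\frac{b^2}2k=\Big(\frac12+b\Big)T+\frac12\sum_{i=0}^k(\ell_i-b)^2-\frac{b^2}2. \tag{10}$$

Since $a_t$ is independent of $h_t$,

$$c\,\mathbb E\sum_{t\le T}a_t=\frac{b^2}2\,\mathbb E\sum_{t\le T}a_th_t\ge\frac{b^2}2\,\mathbb Ek.$$

The expected total cost is therefore at least the expectation of (10).

The function $\psi(\ell)=\frac12(\ell-b)_+^2$ is convex with $\psi(0)=0$, so it is superadditive. Cutting the intervals $[t_i,t_{i+1})$ at the run boundaries cannot increase the sum of $\psi$ over their lengths. By Lemma 1, each complete run then consists of at most two pieces. A run of length $L$ thus contributes at least $2\psi(L/2)=(L/2-b)_+^2$. Dividing by $T$ and letting $T\to\infty$ proves the first inequality in (2).

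Give the length $\ell$ the probability $\sum_x(\mu_x/m_x)\,\ell\Pr(L_x=\ell)$. This distribution has mean $2\bar A$. Jensen's inequality for the convex function $(\ell/2-b)_+^2/\ell$ proves the second inequality. Its right side equals

$$\frac12+b\quad\text{if }\bar A\le b,\qquad\qquad \frac12+\frac{\bar A^2+b^2}{2\bar A}\quad\text{if }\bar A\ge b, \tag{11}$$

and both expressions are at least $A/2$.

For (3), cut at the sojourn boundaries instead. Sojourns in $x$ begin at rate $\mu_xq_x$ and have a geometric length $L$ with mean $1/q_x$. Dropping the subscript, for $q<1$,

$$q\,\mathbb E\Big(\frac L2-b\Big)_+^2\ge\frac{2-q}{4q}(1-q)^{\lceil2b\rceil}\ge\frac{u(2-q)}4(1-q)^{2b}\ge\frac u2e^{-2b/u}-\frac14.$$

The last step uses $uq\le1$ and $1-q=(1+1/u)^{-1}\ge e^{-1/u}$. The term $\frac12$ in (10) absorbs the loss of $\frac14$, which proves (3). The final claim follows from $e^{-z}\ge1-z$. ∎

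### B. Proof of Lemma 3

Fix $x$, and write $q=q_x$ and $u=u_x$. Let $\alpha=1/\tau$, $\beta=1-\alpha$ and $f(t)=(P^t)_{xx}$. For a geometric variable $G$ with mean $\tau$, put

$$r=1-\mathbb Ef(G),\qquad U=\mathbb E[Gf(G)].$$

Let $L$ be the time from a reset with content $x$ to the next reset, so that $\mathbb EL=\tau/r$. Conditioning on the first delivery and using $\mathbb E[G(G+1)/2]=\tau^2$ gives

$$r\,\mathbb E[L(L+1)/2]=\tau^2+U\tau/r.$$

Such resets occur at rate $\mu_xr/\tau$. State $x$ therefore contributes $\mu_x(\tau+U/r)$ to the average AoCI.

By Lemma 2, $f(t+1)\le\kappa q+\lambda f(t)$, where $\lambda=1-(1+\kappa)q$ may have either sign. The variable $G-1$ is zero with probability $\alpha$ and is otherwise distributed as $G$. Hence

$$1-r\le\kappa q+\lambda(1-\beta r),\qquad U\le\kappa q\tau+\lambda(1-\beta r+\beta U).$$

Put $D=1-\lambda\beta=\alpha+(1+\kappa)q\beta>0$. The two inequalities become

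$$Dr\ge q,\qquad DU\le\big[1-q+\kappa q(\tau-1)\big]-(1-D)r.$$

The bracket is nonnegative, so

$$\frac Ur\le u+\kappa(\tau-1)+1-\frac1D\le u+\kappa\tau-\frac1D.$$

Finally, $uq\le1$ gives $1/D\ge\tau u/(u+(1+\kappa)\tau)$. ∎

### C. Proof of Theorem 2

Let $\zeta=\sqrt{2+2\kappa}$, so that $\nu=\min\{1,\zeta/(pb)\}$.

**Case $\nu=1$.** Here $c=pb^2/2\le\zeta b/2$ and $J(\pi_R)=A+c$. Theorem 1 gives (4). If $\kappa=1$, then $J(\pi_R)\le\frac12+\bar A+b$. By (11) and the inequality $2\bar A(\bar A+b)\le(1+\sqrt2)(\bar A^2+b^2)$, this is at most $(1+\sqrt2)J_G<eJ_G$.

**Case $\nu<1$.** Lemma 3 applies with $\tau=b/\zeta$, and $c\nu=(1+\kappa)\tau=\zeta b/2$. Thus

$$J(\pi_R)\le\zeta b+\sum_x\mu_x\Big(u_x-\frac{\tau u_x}{u_x+(1+\kappa)\tau}\Big), \tag{12}$$

and Theorem 1 again gives (4).

For $\kappa=1$ we compare (12) with (3) state by state. States with $u_x=0$ need only $2\le e$. For the others, with $z=b/u_x$, we need

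$$1+2z-\frac z{2(1+z)}\le ez+\frac12e^{1-2z}.$$

- For $z\le3/4$, the left side is at most $1+\frac{12}7z$. Since $e^{1-2z}\ge2-2z$, the right side is at least $1+(e-1)z$, and $e-1>12/7$.
- For $z\ge3/4$, the left side is at most $2z+\frac{11}{14}$. Since $e^{1-2z}\ge(3-2z)/e$, the right side is at least $2.35z+0.55\ge2z+0.81$. ∎

### D. Proof of Lemma 4

Consider a cycle from a reset with content $x$ to the next reset. Let $Z$ be the new content, $N$ the number of deliveries, and $\ell=W+S$ the length. By the strong Markov property, the law of the cycle given the past depends only on $x$.

**Deliveries.** Let $r'$ be the probability that the first skip causes a reset. After a delivery of $x$, the source is in state $x$. Each later skip therefore causes a reset with probability $r$. Applying (5) to both kinds of skip gives

$$\mathbb Eg(x,Z)\ge1+\frac{1-r'}r=\mathbb EN.$$

By (W1), $\mathbb EN\le\sigma+H(x)-\mathbb EH(Z)$.

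**Duration.** The duration of a $j$-skip has $L^2$ norm at most $\sqrt2\,j/p$ and is independent of whether that skip is reached. Minkowski's inequality and (W2) give

$$\|S\|_2\le\frac{\sqrt2\,j_0}p+\frac{\sqrt2\,j_1}p\sum_{i\ge0}(1-r)^{i/2}\le\frac{\sqrt2}p\Big(j_0+\frac{2j_1}r\Big)\le3\sqrt2\,\Lambda m_x.$$

Since $S\ge1$, we have $0\le\ell-\theta\le S$. Hence $\frac12\mathbb E(\ell-\theta)^2\le9\Lambda^2m_x^2$.

**Cost.** Let $D_x$ be the positive part in (6). The expected cost of the cycle is

$$\mathbb E\frac{\ell(\ell+1)}2+\frac{b^2}2\mathbb EN\le\Big(\theta+\frac12\Big)\mathbb E\ell+D_x+\frac{b^2}2\big(H(x)-\mathbb EH(Z)\big).$$

Sum this bound over the cycles that start before $T$. This is valid because the inclusion of a cycle is decided at its start. The terms in $H$ telescope to $O(1)$.

There are at most $T$ such cycles, and their lengths have uniformly bounded conditional second moments. The last one therefore has mean length $O(\sqrt T)$, and their total expected length is $T+O(\sqrt T)$. By Lemma 1, the expected number with content $x$ is at most $T\mu_x/m_x+o(T)$. Dividing by $T$ proves (6). ∎

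### E. Proof of Lemma 5

Fix $x$ and a probability vector $v$. Write $s=s_x$ and $\phi=\phi_x$, and put

$$r_j=\sum_{y\ne x}(vK^j)_y,\qquad w_j=\sum_{y\ne x}(vK^j)_y\frac{\mu_x}{\mu_y},\qquad d_j=1-r_j-w_j.$$

Lemma 2 and the bound $w_j\le\phi r_j$ give

$$r_{j+1}\ge r_j+sd_j,\qquad d_j\ge1-(1+\phi)r_j. \tag{13}$$

In both parts we show that $r_j$ must keep growing until an admissible index is reached.

**(a), condition (W1).** Take $H(x)=-(1+\kappa)/(2\phi_x)$. With $a=1/\phi_x$ and $a'=1/\phi_y$, we need

$$\rho_\kappa^2+\frac{1+\kappa}2(a'-a)-1-\frac{a'}a\ge0\qquad\text{on }[1/\kappa,1]^2.$$

The left side is concave in each variable separately, so it suffices to check the corners. It is zero at $(1/\kappa,1)$ and $(1,1/\kappa)$. It equals $\rho_\kappa^2-2\ge0$ when $a=a'$.

**(a), condition (W2).** Let $k=1+\kappa+\varepsilon$. If $j$ is inadmissible, then $(1+\varepsilon)r_j+w_j<1$. Together with (13), this gives

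$$d_j\ge\max\{\varepsilon r_j,\ 1-(1+\kappa)r_j\}\ge\varepsilon/k.$$

Since $r_j\le1$, the least admissible index satisfies $j\le1+k/(s\varepsilon)\le2k/(s\varepsilon)$. At that index $r_j\ge1/k$, because $g\le k$. Thus $j\le j/r_j\le2k^2/(s\varepsilon)$ for every $v$.

**(b), condition (W1).** Take $H(x)=-\kappa/(2\phi_x)$. The claim follows by adding $\phi_x/\phi_y\le\kappa/\phi_y$ and $\phi_x\le\kappa+1-\kappa/\phi_x$.

**(b), condition (W2).** Now let $k=2+\phi$, $z_j=kr_j$ and $\gamma=\min\{1,sk\}\ge s$. If $j$ is inadmissible, then $w_j<2-(4+\phi)r_j$. This implies $z_j<2$ and $d_j>(3+\phi)r_j-1$. Together with (13), it yields $d_j\ge r_j+|1-z_j|$. Therefore

$$z_{j+1}-z_j\ge s\big(z_j+k|1-z_j|\big)\ge\gamma\max\{1/k,\ |1-z_j|\}.$$

We count the indices before the least admissible one in three ranges.

- While $z_j\le1-1/k$, we have $1-z_{j+1}\le e^{-\gamma}(1-z_j)$. There are at most $1+(\ln k)/\gamma$ such indices.
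- While $|z_j-1|<1/k$, each step is at least $\gamma/k$. There are at most $1+2/\gamma$ such indices.
- While $1+1/k\le z_j<2$, the quantity $z_j-1$ grows by a factor of at least $1+\gamma\ge2^\gamma$. There are at most $1+(\log_2k)/\gamma$ such indices.

The least admissible index thus satisfies $j\le(6+3\ln k)/\gamma\le\Lambda_\kappa/s$. This is the required bound on $j_0$.

For $j_1$, take $v=e_x$. Then $r_1=s$, and $r_i$ increases up to $i=j$, so $r_j\ge s$.

- If $z_j\ge1/2$, then $\gamma r_j=\min\{r_j,sz_j\}\ge s/2$. Hence $j/r_j\le(12+6\ln k)/s$.
- If $z_j<1/2$, then $d_i>1/2$ for all $i<j$. Hence $r_j\ge js/2$.

In both cases $j/r_j\le\Lambda_\kappa/s$. ∎

### F. Proof of Theorem 3

Apply Lemma 4 with the weights of Lemma 5(a) and $\theta=b\sqrt\sigma$. By (1),

$$J_D\le\frac12+b\sqrt\sigma+9\Lambda^2\sum_x\mu_xm_x\le\frac12+b\sqrt\sigma+18\Lambda^2A.$$

Dividing by $J_G\ge\frac12+b$ proves (7).

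Next use the weights of Lemma 5(b) and $\theta^2=(\sigma+144\Lambda^2)b^2$. We have $m_x^2\le8b^2+8(m_x/2-b)_+^2$. By Jensen's inequality, the positive part in (6) is therefore at most $72\Lambda^2\,\mathbb E(L_x/2-b)_+^2$. Hence

$$J_D\le\frac12+b\sqrt{\sigma+144\Lambda^2}+72\Lambda^2\sum_x\frac{\mu_x}{m_x}\,\mathbb E\Big(\frac{L_x}2-b\Big)_+^2.$$

Comparing this with (2) term by term proves (8). ∎

### G. Proof of Theorem 4

Under a destination-driven policy, each delivered content has law $\mu$ given the past. If $y$ is the state not currently held, a delivery causes a reset with probability $\mu_y$. The expected number of deliveries before $T$ therefore equals the expected sum of $1/\mu_{Y_t}$ over the resets $0<t<T$.

The contents of successive resets alternate, and the two values of $1/\mu_y$ add up to $2\rho_\kappa^2$. If there are $k$ such resets, the expected update cost is at least $\frac12(\rho_\kappa b)^2\,\mathbb Ek-O(1)$. Identity (10), with $\rho_\kappa b$ in place of $b$, gives the bound on $J_D$.

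For the genie, idle for $\lfloor b\rfloor$ slots after each reset. Then transmit whenever $X_t\ne Y_{t-1}$, until a delivery occurs. Each cycle has one delivery. Its length is $\ell=\lfloor b\rfloor+S\ge b$, where $S$ is geometric with mean at most $(1+\kappa)/p$. Its expected cost is

$$\Big(\frac12+b\Big)\mathbb E\ell+\frac12\mathbb E(\ell-b)^2\le\Big(\frac12+b\Big)\mathbb E\ell+\frac{(1+\kappa)^2}{p^2}.$$

Cycles occur at rate at most $1/b$, which proves the bound on $J_G$. ∎

### H. Proof of Theorem 5

**Destination-driven policies.** Let $\bar\Delta$ be the upper limit of the average expected AoCI, which we may assume finite. Put $E_t=\{X_t=Y_t=0\}$.

Suppose that $Y_t\ne0$ and that the latest observation was made in slot $t-d$. Given the destination's information, $X_t=0$ has probability $(P^d)_{Y_t,0}\le dq/n$. Since $d<\Delta_{t+1}$,

$$\Pr(E_t)\ge\frac1{n+1}-\frac qn\,\mathbb E\Delta_{t+1}.$$

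If $E_{t-k}$ occurs and the source stays in state $0$ for $k$ further slots, then $\Delta_{t+1}>k$. Hence

$$\mathbb E\Delta_{t+1}\ge\sum_{k=0}^t(1-q)^k\Pr(E_{t-k}).$$

Averaging over $t$ yields $\bar\Delta\ge\frac1q\big(\frac1{n+1}-\frac qn\bar\Delta\big)$, which rearranges to the stated bound.

**The genie.** Transmit in every slot, except in the first $\lfloor L/2\rfloor$ slots of each sojourn of length $L$ in state $0$. The average update cost is at most $c$.

Extend the source and channel to negative times by stationarity. Call slot $t$ *marked* if $X_{t-1}$ and $X_t$ are distinct and nonzero and $h_{t-1}=h_t=1$. Every marked slot $t\ge2$ is a reset. If $B_t$ is the distance back to the latest marked slot at or before $t$, then $\Delta_{t+1}\le B_t+2$.

By symmetry of $P$, the source read backwards has the same law. A slot with a nonzero state is marked with probability at least $p^2/4$. After examining it, move back two slots, and continue back if necessary until the state is nonzero. One such trial covers at most $2+(2q/n)/q\le3$ slots on average, and each trial uses fresh channel variables. Thus

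$$\mathbb E[B_t\mid X_t=i]\le12/p^2\qquad(i\ne0).$$

Slots with $X_t\ne0$ therefore contribute $O(1)$ to the average of $\Delta_{t+1}$.

Now condition on a sojourn in state $0$ starting at $t_0\ge1$. Its length $L$ is independent of $B=B_{t_0-1}$ and of $Y_{t_0-1}$, and $\mathbb EB\le12/p^2$. For $Y_{t_0-1}$ to be $0$, the backward chain must reach state $0$ no later than the first slot with $h_t=1$. This has probability at most $q/(np)$.

If $Y_{t_0-1}\ne0$, the first successful slot in the second half of the sojourn, if there is one, is a reset. The wait for it is bounded by an independent geometric variable $G$ with mean $1/p$. The sum of $\Delta_{t+1}$ over the sojourn is thus at most

$$\frac{L^2}4+L(B+G+3)+L^2\,\mathbf 1\{Y_{t_0-1}=0\}.$$

Since $\mathbb EL^2\le2/q^2$, its mean is at most $1/(2q^2)+O(1/q)$. These sojourns begin at rate $q/(n+1)$, which proves the bound on $J_G$. ∎

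### I. Proof of Theorem 6

Let $c\ge9$. The eigenvalues of $P$ are $1$, $0$ and $\lambda=1-3q/2$. Hence $p_r(\delta)=(1+\lambda^\delta)/3$ for $\delta\ge1$, and

$$p_r(\delta)\le\tfrac23,\qquad0\le p_r(\delta)-p_r(\delta+k)\le kq/2.$$

Normalize $V(1,1)=0$ and put $U(\Delta)=V(\Delta,1)$. With $p=1$, the Bellman equation of [1] is

$$\theta_0+V(\Delta,\delta)=\Delta+\min\{V(\Delta^+,\delta^+),\ c+p_r(\delta)U(\Delta^+)\},$$

where $\Delta^+=\min\{\Delta+1,\hat\Delta\}$ and $\delta^+=\min\{\delta+1,\hat\delta\}$. The constant $\theta_0$ is the optimal average cost of that MDP.

By [1, Lemma 1], $V(\Delta,\delta)$ is nondecreasing in $\Delta$ for each $\delta$. Thus $U$ is nonnegative and nondecreasing. Iterating $U(\Delta)\le\Delta+c+\frac23U(\Delta^+)$ gives $U(\Delta)\le3(\Delta+c)+6$.

In that MDP, consider transmitting exactly when $\Delta\ge\lceil\sqrt c\rceil$. Each cycle has length at least $\sqrt c$, second moment $O(c)$, and at most three transmissions on average. Hence $\theta_0=O(\sqrt c)$.

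Suppose that idling attains the minimum at a state with $\Delta>\theta_0$. Minimizing actions cannot idle forever from there, because $V$ is bounded and would decrease by at least $\Delta-\theta_0$ in every slot. They therefore idle for some $k\ge1$ slots and then transmit, so

$$V(\Delta,\delta)\ge(k+1)(\Delta-\theta_0)+c+\big(p_r(\delta)-kq/2\big)U(\Delta^+).$$

Transmitting immediately gives $V(\Delta,\delta)\le\Delta-\theta_0+c+p_r(\delta)U(\Delta^+)$. Subtracting,

$$\Delta-\theta_0\le\frac q2U(\Delta^+)\le\frac{3q}2(\Delta+c+3).$$

Since $q=c^{-1/2}\le1/3$, this forces $\Delta\le C\sqrt c$ for an absolute constant $C$. Take $C\ge2$ large enough that also $\theta_0\le C\sqrt c$. Then $\pi$ transmits whenever the AoCI exceeds $C\sqrt c$.

On the actual source, a sojourn in state $0$ contains at most one reset. The AoCI thus exceeds $C\sqrt c$ in all but at most $2C\sqrt c$ of its slots. With $L$ geometric of mean $1/q$, the average update cost is at least

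$$c\cdot\frac q3\,\mathbb E\big(L-\lceil2C\sqrt c\rceil\big)_+=\frac c3(1-q)^{\lceil2C\sqrt c\rceil}=\Big(\frac{e^{-2C}}3+o(1)\Big)c.$$

Finally, (12) gives $J(\pi_R)\le2b+\sum_x\mu_xu_x=O(\sqrt c)$. ∎

## References

[1] X. Wang, W. Lin, C. Xu, X. Sun, and X. Chen, "Age of changed information: Content-aware status updating in the Internet of Things," arXiv:2110.00817, 2021.

[2] W. Lin, X. Wang, C. Xu, X. Sun, and X. Chen, "Average age of changed information in the Internet of Things," in *Proc. IEEE WCNC*, 2020, arXiv:2003.00384.

[3] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012, pp. 2731–2735.

[4] A. Maatouk, S. Kriouile, M. Assaad, and A. Ephremides, "The age of incorrect information: A new performance metric for status updates," arXiv:1907.06604, 2019.

[5] P. Talli et al., "Pragmatic communication for remote control of finite-state Markov processes," arXiv:2405.10672, 2024.

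[6] I. Cosandal, N. Akar, and S. Ulukus, "Modeling AoII in push- and pull-based sampling of continuous time Markov chains," arXiv:2401.04098, 2024.

[7] M. Zanni, M. Assaad, and T. Soleymani, "Age of incorrect information for pull-based state estimation of general Markov sources," arXiv:2608.13248, 2026.

[8] J. P. Champati, M. Skoglund, and J. Gross, "Detecting state transitions of a Markov source: Sampling frequency and age trade-off," arXiv:2001.10381, 2020.

[9] K. Saurav and R. Vaze, "Minimizing the sum of age of information and transmission cost under stochastic arrival model," arXiv:2104.10905, 2021.

[10] Y. Sun, E. Uysal-Biyikoglu, R. D. Yates, C. E. Koksal, and N. B. Shroff, "Update or wait: How to keep your data fresh," *IEEE Trans. Inf. Theory*, vol. 63, no. 11, 2017.
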